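# Lower Bounds for Augmented Lagrangian Duals of Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual bundle method of Cordova, de Oliveira and Sagastizábal has optimal primal cluster points even when the augmented dual problem has no solution. We determine the limits of this result for bounded mixed-integer linear programs, with the proximal Lagrangian, exact subproblem solutions, and stepsizes in a fixed positive interval. On every such program without dual solutions, the primal sequence fails to converge, while the multipliers converge to a Chebyshev center of the optimal multiplier sets. Reaching infeasibility $\tau$ then takes of the order of $\tau^{-3}$ serious steps. Slow convergence persists on average. Let the right-hand side have a continuous density, compactly supported in the interior of the domain of the value function. The expected number of serious steps has order $\tau^{-3}$ if the value function jumps along a hyperplane where the density is positive. It has order $\tau^{-2}$ if the value function is continuous near the support and has a concave kink where the density is positive. The leading constants are computed. In all three cases we prove a lower bound on the penalty, valid for every multiplier update, and show that the bundle method attains it asymptotically.

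**Keywords** Bundle methods · Augmented Lagrangian duals · Lower bounds · Average-case analysis

**Mathematics Subject Classification (2020)** 90C11 · 90C46 · 65K10

## 1 Introduction

Consider a feasible problem

$$\mathtt{PV}:=\min_{x\in X}\varphi(x)\quad\text{s.t.}\quad h(x)=0,\tag{1}$$

with $X\subset\mathbb R^n$ compact, and $\varphi:X\to\mathbb R$ and $h:X\to\mathbb R^m$ continuous. Let $\sigma\ge0$ be continuous and vanish only at the origin. The augmented Lagrangian and its dual problem are

$$L(x,y,r):=\varphi(x)+\langle y,h(x)\rangle+r\sigma(h(x)),\qquad \sup_{y\in\mathbb R^m,\,r\ge0}\Big\{d(y,r):=\min_{x\in X}L(x,y,r)\Big\}.\tag{2}$$

There is no duality gap [RW98, Chap. 11K], but the supremum need not be attained.

Cordova, de Oliveira and Sagastizábal [COS22] regard $r$ as the multiplier of the redundant constraint $\sigma(h(x))\le0$, and apply a proximal bundle method to the pair $(y,r)$. A distinctive part of their analysis is that solutions of (1) are recovered as cluster points even if (2) has no solution. This raises several questions. Can the whole primal sequence converge in that case? What happens to the multipliers? How large must $r$ become, and how long does it take to get there?

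We answer these questions in the setting of the unit-commitment problems of [COS22]:

$$X\text{ is a bounded mixed-integer linear set},\quad \varphi\text{ is linear},\quad h(x)=Ax-b,\quad \sigma=\tfrac12\|\cdot\|^2.\tag{3}$$

The norm is Euclidean. We write $v(b)$ for the optimal value as a function of $b$, and $X_0(y,r)$ for the set of minimizers of $L(\cdot,y,r)$ over $X$.

Three quantities measure the cost of reaching $\|h(x)\|\le\tau$. The first does not depend on any algorithm:

$$r_{\min}(b,\tau):=\inf\{r\ge0:\ \|h(x)\|\le\tau\text{ for some }y\text{ and some }x\in X_0(y,r)\}.$$

Every method whose output is an exact Lagrangian minimizer needs at least this penalty. The other two concern the bundle method: its last penalty $r_{\rm end}(b,\tau)$, and the sum $S(b,\tau)$ of its $r$-stepsizes over the serious steps. With unit stepsizes, $S$ is the number of serious steps. We obtain the following asymptotic equivalents as $\tau\downarrow0$.

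| Right-hand side | $r_{\min}$ and $r_{\rm end}$ | $S$ |
|---|---|---|
| Fixed, and (2) has no solution | $R\,\tau^{-1}$ | $\frac23R\,\tau^{-3}$ |
| Random, $\mathcal J>0$ (expected values) | $\mathcal J\,\tau^{-1}$ | $\frac{16\ln2-10}{3}\,\mathcal J\,\tau^{-3}$ |
| Random, $v$ continuous, $\mathcal K>0$ (expected values) | $\mathcal K\ln(1/\tau)$ | $(2\ln2-1)\,\mathcal K\,\tau^{-2}$ |

Here $R$ is the radius of the smallest ball meeting the multiplier sets of all optimal integer assignments. In the last two rows, $b$ has a continuous density with compact support in $\operatorname{int}\operatorname{dom}v$. The numbers $\mathcal J$ and $\mathcal K$ are the total jump and the total concave kink of $v$, weighted by that density.

These formulas hold for every program (3) in the stated cases. The statements about the bundle method assume exact subproblem solutions and stepsizes in a fixed positive interval. Null steps are not counted, so for the total number of subproblems we obtain lower bounds only.

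For mixed-integer programs, asymptotic exactness of (2), and finite exactness when $\sigma$ is a norm, are studied in [BE15], [FAS17] and [GAD20]. The closest negative result is an example in [FAS17] where the quadratic term leaves a gap for every finite $r$. Criteria for dual attainment are given in [RW98, Chap. 11K] and [Dol17]. In [Dol24], attainment is shown to be necessary for the multipliers and penalties of a primal-dual method to stay bounded together. We quantify what happens when attainment fails or almost fails. The bundle rates in [Kiw00], [DG23] and [LZ26] presuppose a solution of the problem to which the method is applied. To average over $b$, we integrate over tubes around a set of singular instances, an idea familiar from the study of condition numbers [Dem88].

Section 2 gives the bound that applies to all multiplier updates. Section 3 studies the bundle method when there is no dual solution, and Section 4 treats random right-hand sides. Section 5 works out a unit-commitment example, and Section 6 concludes.

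## 2 Primal and dual bounds for the proximal Lagrangian

Throughout, $F(y,r):=\mathtt{PV}-d(y,r)\ge0$ is the dual gap. In this section (3) holds, so that

$$F(y,r)=\max_u\Big\{v(b)-v(b+u)-\langle y,u\rangle-\frac r2\|u\|^2\Big\},\tag{4}$$

and $u=h(x)$ attains the maximum whenever $x\in X_0(y,r)$.

Fixing the integer variables splits $X$ into finitely many disjoint polytopes $X_j$. Their value functions $v_j$ are convex and polyhedral, and $v=\min_jv_j$. Let $\mathcal O:=\{j:v_j(b)=\mathtt{PV}\}$. For $j\in\mathcal O$, the multiplier set

$$\Lambda_j:=\{\lambda:\varphi(x)+\langle\lambda,h(x)\rangle\ge\mathtt{PV}\text{ for all }x\in X_j\}=-\partial v_j(b)$$

is a nonempty polyhedron. Define

$$\psi(y):=\max_{j\in\mathcal O}\operatorname{dist}(y,\Lambda_j),\qquad R:=\min_y\psi(y).$$

The minimum is attained. Indeed, $R$ is the least value of the norm $\max_j\|g_j\|$ on the polyhedron of tuples $(g_j)_{j\in\mathcal O}$ for which some $y$ satisfies $y+g_j\in\Lambda_j$ for all $j$. We call the minimizers of $\psi$ *Chebyshev centers*.

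**Theorem 1 (Penalty versus infeasibility)** *Under (3), there is $s_0>0$ such that the following holds for all $y\in\mathbb R^m$, $r\ge0$ and $x\in X_0(y,r)$.*

*(i) $F(y,r)\ge\psi(y)s-rs^2/2$ for all $s\in[0,s_0]$.*

*(ii) If $R>0$, then $\|h(x)\|\ge\min\{s_0,R/r\}$, where $R/0=\infty$.*

*(iii) If $y$ ranges over a bounded set and $r$ exceeds a threshold depending on that set, then*

$$F(y,r)=\frac{\psi(y)^2}{2r}\quad\text{and}\quad\|h(x)\|=\frac{\psi(y)}r.$$

*In particular, (2) has a solution if and only if $R=0$.*

*Proof* By polyhedrality, choose $s_0$ so that each $v_j(b+u)$ is, on the ball $\|u\|\le s_0$, either identically $+\infty$ or equal to $v_j(b)+v_j'(b;u)$ with $v_j(b)$ finite.

For $j\in\mathcal O$, let $y+g_j$ be the projection of $y$ onto $\Lambda_j$. Since $v_j'(b;u)=\sup_{\lambda\in\Lambda_j}\langle-\lambda,u\rangle$, the projection inequality gives

$$v_j'(b;g_j)+\langle y,g_j\rangle=-\|g_j\|^2.\tag{5}$$

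Item (i) is trivial if $\psi(y)=0$. Otherwise, take $u=sg_j/\|g_j\|$ in (4), for an index with $\|g_j\|=\psi(y)$.

For (ii), let $s:=\min\{s_0,R/r\}$, let $X_j$ contain $x$, and suppose $u:=h(x)$ has $\|u\|<s$. The function

$$t\mapsto v_j(b)+t\big(v_j'(b;u)+\langle y,u\rangle\big)+\tfrac12rt^2\|u\|^2$$

has a local minimum at $t=1$, with value $d(y,r)$. Hence $d(y,r)=v_j(b)-r\|u\|^2/2$, and $F(y,r)\le r\|u\|^2/2<Rs/2$. But (i) gives $F(y,r)\ge Rs/2$.

For (iii), compactness shows that $L(\cdot,y,r)>\mathtt{PV}$ on every $X_j$ with $j\notin\mathcal O$, once $r$ is large. For $j\in\mathcal O$ and $x'\in X_j$, the inclusion $y+g_j\in\Lambda_j$ yields

$$L(x',y,r)\ge\mathtt{PV}-\frac{\|g_j\|^2}{2r}+\frac r2\Big\|h(x')-\frac{g_j}r\Big\|^2.$$

By (5), the value $\mathtt{PV}-\|g_j\|^2/(2r)$ is attained on $X_j$ as soon as $\|g_j\|\le rs_0$. This proves (iii). The last assertion follows from (i) and (iii). □

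For a single polytope, item (iii) underlies the classical finite convergence of the method of multipliers in linear programming [Ber75]. With several polytopes, the Lagrangian selects an optimal assignment whose multiplier set is *farthest* from $y$.

## 3 Bundle iterations without dual solutions

### 3.1 The method

We recall Algorithm 1 of [COS22] for the general problem (1). It starts from a center $(\hat y^1,\hat r^1)=(y^1,r^1)$ with $r^1\ge0$, a point $x^1\in X_0(y^1,r^1)$, and the bundle $\mathscr B^1=\{1\}$. A parameter $\gamma\in(0,1)$ is fixed. Iteration $k$ is as follows.

1. The trial point $(y^{k+1},r^{k+1})$ maximizes
$$\min_{i\in\mathscr B^k}L(x^i,y,r)-\frac{\|y-\hat y^k\|^2}{2t_y^k}-\frac{(r-\hat r^k)^2}{2t_r^k}.$$
Set $\delta^k:=\min_{i\in\mathscr B^k}L(x^i,y^{k+1},r^{k+1})-d(\hat y^k,\hat r^k)$.
2. A point $x^{k+1}\in X_0(y^{k+1},r^{k+1})$ is computed. The run stops if $\sigma(h(x^{k+1}))\le\mathtt{Tol}$.
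3. If $d(y^{k+1},r^{k+1})\ge d(\hat y^k,\hat r^k)+\gamma\delta^k$, the step is *serious* and the trial point becomes the center. Otherwise the step is *null*: the center is kept and neither stepsize increases.
4. The next bundle contains $k+1$ and the indices active at the trial point.

We allow other past indices to be kept, and we apply the stopping test to $x^1$ as well. The primal point computed at the center is denoted by $\hat x^k$.

**Assumption 1 (Bounded stepsizes)** *There are $0<t_{\min}\le t_{\max}<\infty$ such that $t_y^k,t_r^k\in[t_{\min},t_{\max}]$ for all $k$.*

This assumption is in force from now on. The optimality conditions of step 1, given in [COS22, Proposition 2], provide convex weights $\alpha_i^k$ on the active indices such that

$$\begin{aligned}
y^{k+1}&=\hat y^k+t_y^kG_y^k,& G_y^k&:=\textstyle\sum_i\alpha_i^kh(x^i),\\
r^{k+1}&=\hat r^k+t_r^kG_r^k,& G_r^k&:=\textstyle\sum_i\alpha_i^k\sigma(h(x^i)),\\
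\delta^k&=e^k+t_y^k\|G_y^k\|^2+t_r^k(G_r^k)^2,\quad& e^k&:=\textstyle\sum_i\alpha_i^kL(x^i,\hat y^k,\hat r^k)-d(\hat y^k,\hat r^k)\ge0.
\end{aligned}\tag{6}$$

Thus $\hat r^k$ is nondecreasing, and trial points stay within a bounded distance of their centers. The aggregate $\ell^k:=\sum_i\alpha_i^kL(x^i,\cdot,\cdot)$ satisfies

$$d(y,r)\le\ell^k(y,r)=d(\hat y^k,\hat r^k)+e^k+\langle G_y^k,y-\hat y^k\rangle+G_r^k(r-\hat r^k).\tag{7}$$

Let $\mathcal S$ be the set of serious steps, and let $F^k:=F(\hat y^k,\hat r^k)$. The test in step 3 gives

$$\sum_{k\in\mathcal S,\,k\ge k_0}\delta^k\le F^{k_0}/\gamma.\tag{8}$$

Expanding a square and using (6) and (7), we get, for $k\in\mathcal S$ and any $\lambda$,

$$\|\hat y^{k+1}-\lambda\|^2\le\|\hat y^k-\lambda\|^2-2t_y^k\big(\ell^k(\lambda,\hat r^k)-d(\hat y^k,\hat r^k)\big)+2t_{\max}\delta^k.\tag{9}$$

The next two lemmas adapt standard arguments [CL93] to two independent stepsizes.

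**Lemma 1 (Null steps)** *If a run ends in infinitely many null steps, its last center solves (2). If $\mathtt{Tol}>0$, the run stops.*

*Proof* Write $z^k=(y^k,r^k)$, and let $Q^k$ be the optimal value in step 1. After a null step, the new model lies below $\ell^k$ and the stepsizes have not increased. Therefore

$$Q^{k+1}\le Q^k-\|z^{k+2}-z^{k+1}\|^2/(2t_{\max}).$$

Since $Q^k\ge d(\hat y^k,\hat r^k)$, we have $z^{k+2}-z^{k+1}\to0$ along an infinite tail of null steps. The cut with index $k+1$ then gives $\delta^{k+1}\le\gamma\delta^k+o(1)$, so $\delta^k\to0$. By (6) and (7), the center maximizes $d$.

If $\mathtt{Tol}>0$, then $\delta^k\ge t_{\min}\mathtt{Tol}^2$ at every iteration. This excludes such a tail and, by (8), infinitely many serious steps. □

**Lemma 2 (Comparison)** *Suppose that $L(x^i,\lambda,r^*)\ge\mathtt{PV}$ for every index $i$ that enters the bundle. Given $k_0$, let*

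$$D^2:=\|\hat y^{k_0}-\lambda\|^2+\max\{0,r^*-\hat r^{k_0}\}^2+F^{k_0}.$$

*There is $C$, depending only on $\gamma$, $t_{\min}$ and $t_{\max}$, such that*

$$\|\hat y^k-\lambda\|+\hat r^k-\hat r^{k_0}\le CD\quad(k\ge k_0),\qquad\sum_{k\in\mathcal S,\,k\ge k_0}F^k\le CD^2.$$

*Proof* Increasing $r^*$ preserves the hypothesis, so assume $r^*\ge\hat r^{k_0}$. Put $s_k:=\hat r^k-r^*$. Then

$$\ell^k(\lambda,\hat r^k)-d(\hat y^k,\hat r^k)\ge F^k+s_kG_r^k.$$

Let $\Theta:=t_{\max}/t_{\min}$. Define $\omega(s):=\Theta s^2$ for $s\le0$ and $\omega(s):=s^2/\Theta$ for $s\ge0$. Its derivative is $2\Theta$-Lipschitz and satisfies $\omega'(s)\le2st_y^k/t_r^k$. Hence, for $k\in\mathcal S$,

$$\omega(s_{k+1})\le\omega(s_k)+2t_y^ks_kG_r^k+\Theta t_{\max}\delta^k.$$

Adding (9) shows that $\|\hat y^k-\lambda\|^2+\omega(s_k)$ increases by at most $(2+\Theta)t_{\max}\delta^k-2t_{\min}F^k$ at a serious step. Sum these inequalities and use (8). □

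### 3.2 Failure of primal convergence

The following result does not require (3).

**Theorem 2 (No common local multiplier)** *Suppose (2) has no solution and $\mathtt{Tol}=0$. Then the run is infinite. Let $\Omega$ be the set of cluster points of $\{x^k\}$ that solve (1). There is no pair $(\lambda,r^*)$ such that $L(\cdot,\lambda,r^*)\ge\mathtt{PV}$ on a neighborhood of $\Omega$ in $X$.*

*In particular, if each solution of (1) locally minimizes $L(\cdot,\lambda,r)$ on $X$ for some $(\lambda,r)$, then $\{x^k\}$ does not converge.*

*Proof* A feasible $x^k$ would give $d(y^k,r^k)=\mathtt{PV}$. Thus no $x^k$ is feasible, and the run is infinite.

Suppose a pair as in the statement exists. We claim that, after increasing $r^*$, we have $L(x^k,\lambda,r^*)\ge\mathtt{PV}$ for all $k$. Otherwise, for every integer $N$ there is $k_N$ with $L(x^{k_N},\lambda,N)<\mathtt{PV}$. Then $\sigma(h(x^{k_N}))\to0$, so $k_N\to\infty$, and every cluster point of $\{x^{k_N}\}$ lies in $\Omega$. This contradicts the inequality assumed near $\Omega$.

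By Lemma 2, the centers are bounded and $\sum_{k\in\mathcal S}F^k<\infty$. By Lemma 1, $\mathcal S$ is infinite. A cluster point of the centers therefore solves (2), a contradiction. □

The last hypothesis holds for bounded mixed-integer linear and convex quadratic programs with linear constraints, by duality on each $X_j$. For the proximal Lagrangian, it also holds at solutions interior to $X$ that satisfy the classical second-order sufficient conditions [Ber82].

Under (3), the theorem says that the polytopes meeting $\Omega$ have no common multiplier. This can force $m+1$ cluster points. Let $a_0,\dots,a_m$ be the vertices of a regular simplex centered at the origin, and consider

$$\min\ -\sum_js_j\quad\text{s.t.}\quad h=\sum_js_ja_j=0,\qquad 0\le s_j\le z_j,\quad z_j\in\{0,1\},\quad\sum_jz_j=1.$$

Here $\Lambda_j=\{\lambda:\langle\lambda,a_j\rangle\ge1\}$. Any $m$ of these sets intersect, but the whole family does not. Hence all $m+1$ solutions are cluster points.

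### 3.3 Convergence of the multipliers

**Theorem 3 (Exact asymptotics without dual solutions)** *Assume (3), $R>0$ and $\mathtt{Tol}=0$. Let $S_k$ be the sum of $t_r^i$ over the serious steps $i<k$.*

*(i) The integer part of $x^k$ changes infinitely often.*

*(ii) The sequence $\{\hat y^k\}$ converges to a Chebyshev center.*

*(iii) $\hat r^k\sim(\tfrac32R^2S_k)^{1/3}$ and $\|h(\hat x^k)\|\sim R/\hat r^k$.*

*(iv) If the run is cut at its first point with $\|h(x^k)\|\le\tau$, then, as $\tau\downarrow0$,*

$$r_{\min}(b,\tau)\sim r_{\rm end}(b,\tau)\sim\frac R\tau,\qquad S(b,\tau)\sim\frac{2R}{3\tau^3}.$$

*Proof* Item (i) follows from Theorem 2, since each $\Lambda_j$ is nonempty.

By Lemma 1, $\mathcal S$ is infinite. If $\hat r^k$ were bounded, so would be the trial penalties. Theorem 1(ii) would then bound $G_r^k$ away from zero, contradicting (6). Thus $\hat r^k\to\infty$.

Let $y^*$ be a Chebyshev center and let $k\in\mathcal S$ be large. Apply Theorem 1(iii) at $y^*$, and Theorem 1(i) at $\hat y^k$ with $s=R/\hat r^k$:

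$$\ell^k(y^*,\hat r^k)-d(\hat y^k,\hat r^k)\ge F^k-F(y^*,\hat r^k)\ge\frac{R\,(\psi(\hat y^k)-R)}{\hat r^k}\ge0.$$

By (8) and (9), $\|\hat y^k-y^*\|$ converges and $\sum_{k\in\mathcal S}(\psi(\hat y^k)-R)/\hat r^k$ has a finite tail. The increments of $\hat r^k$ are bounded, so $\sum_{k\in\mathcal S}1/\hat r^k$ diverges. Some cluster point of $\{\hat y^k\}$ is therefore a Chebyshev center. Taking it as $y^*$ proves (ii).

Theorem 1(iii) now gives $\hat r^k\|h(\hat x^k)\|\to R$ and $\hat r^kF^k\to R^2/2$. Since $\hat r^{k+1}/\hat r^k\to1$, along $\mathcal S$ we have

$$e^k\le\delta^k\le(F^k-F^{k+1})/\gamma=o(1/\hat r^k).$$

Fix $\theta>0$. For large $k$, $F(\hat y^k,\theta\hat r^k)=F^k/\theta$, and (7) yields

$$(\theta-1)(\hat r^k)^2G_r^k\ge\frac{\theta-1}\theta\,\frac{R^2}2-o(1).$$

Letting $\theta$ tend to $1$ from both sides shows that $(\hat r^k)^2G_r^k\to R^2/2$ along $\mathcal S$. Consequently,

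$$(\hat r^{k+1})^3-(\hat r^k)^3=\big(\tfrac32R^2+o(1)\big)t_r^k\qquad(k\in\mathcal S),$$

and summation proves (iii).

For $\tau<s_0$, Theorem 1(ii) gives $R/\tau\le r_{\min}\le r_{\rm end}$. The last center before the cut has $\|h(\hat x^k)\|>\tau$, so $\hat r^k\le(R+o(1))/\tau$. Since $r_{\rm end}-\hat r^k$ is bounded, (iv) follows from (iii). □

## 4 Random right-hand sides

For almost every feasible $b$, the dual has a solution and the method is fast. We now show that the expected cost is nevertheless polynomial in $1/\tau$.

In this section (3) holds and $\mathtt{Tol}=\tau^2/2$, with $0<\tau\le1$. The starting pair $(y^1,r^1)$ and the numbers $\gamma$, $t_{\min}$, $t_{\max}$ do not depend on $b$ or $\tau$. Every bundle point has $\|h(x^i)\|>\tau$, so

$$G_r^k>\tau^2/2\quad\text{at every iteration}.\tag{10}$$

### 4.1 Jumps and kinks of the value function

There is a finite arrangement of hyperplanes such that, on each of its relatively open faces, $v$ is affine or identically $+\infty$. It suffices to take hyperplanes describing the polytopes $AX_j$, together with those on which two affine pieces of the functions $v_j$ agree. Let $W$ be the union of these hyperplanes.

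Call $z\in W\cap\operatorname{int}\operatorname{dom}v$ *regular* if it lies on only one hyperplane, and let $\nu$ be a unit normal to it. Since $v$ is lower semicontinuous, the jump

$$J(z,\nu):=\lim_{s\downarrow0}v(z+s\nu)-v(z)$$

is nonnegative. If $v$ is continuous near $z$, there are $y_0\in\mathbb R^m$ and $c_0\in\mathbb R$ such that, for small $u$,

$$v(z+u)=v(z)-\langle y_0,u\rangle-c_0|\langle\nu,u\rangle|.\tag{11}$$

We then put $c(z):=\max\{c_0,0\}$, so that $2c(z)$ is the drop in slope across a concave kink.

Let $f$ be a continuous probability density with compact support in $\operatorname{int}\operatorname{dom}v$. Define

$$\mathcal J:=\int_W\big(J(z,\nu)+J(z,-\nu)\big)f(z)\,dz,\qquad\mathcal K:=\int_W2c(z)f(z)\,dz,$$

the latter when $v$ is continuous near $\operatorname{supp}f$. Here $dz$ is surface measure, or counting measure if $m=1$.

### 4.2 Uniform estimates

Fix a compact set $B\subset\operatorname{int}\operatorname{dom}v$. Two cases are treated together:

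- $p=0$, with no further assumption;
- $p=1$, assuming that $v$ is continuous near $B$.

Let $H$ be the diameter of $AX$, so that $\|h\|\le H$ on $X$. The function $v$ is bounded on its domain and has finitely many affine pieces. Hence there are $K>0$ and $s_1\in(0,H]$ such that, for $b\in B$ and $u\ne0$,

$$v(b+u)\ge v(b)-K\|u\|^p,\qquad v(b+u)\le v(b)+K\|u\|^p\ \text{ if }\|u\|\le s_1.\tag{12}$$

Below, $C$ denotes constants independent of $b\in B$, of $\tau$ and of the run. In particular, $F^1\le C$.

**Lemma 3 (Bounds in terms of the distance to $W$)** *For $b\in B$, let $\Delta:=\min\{1,\operatorname{dist}(b,W)\}$ and $M:=\max\{\tau,\Delta\}$.*

*(i) $r_{\rm end}\le CM^{p-2}$ and $\sum_{k\in\mathcal S}F^k\le CM^{2p-4}$.*

*(ii) If $p=1$, then $\|\hat y^k\|\le C$ and $\hat r^kF^k\le C$.*

*(iii) If $p=1$, $0<\beta\le\Delta$ and $F^{k_0}\le\beta$, then Lemma 2 applies with $D\le C\beta^{1/2}\Delta^{-3/2}$.*

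*(iv) $S\le C\tau^{p-4}(\tau/M)^{5/3}$.*

*Proof* (i) Take $\lambda=0$ if $\Delta\le\tau$, and $\lambda=-\nabla v(b)$ otherwise. Let $x$ be a bundle point. If $\|h(x)\|<M$, then $M=\Delta>\tau$, and $\varphi(x)+\langle\lambda,h(x)\rangle\ge\mathtt{PV}$ because $v$ is affine on the open ball of radius $\Delta$ around $b$. If $\|h(x)\|\ge M$, then (12) gives

$$\varphi(x)+\langle\lambda,h(x)\rangle\ge\mathtt{PV}-CM^{p-2}\|h(x)\|^2.$$

Thus Lemma 2 applies with $k_0=1$ and $D\le CM^{p-2}$.

(ii) We claim that $F(y,r)\ge F(0,r)$ when $\|y\|\ge K(1+H/s_1)$. Let $u$ attain the maximum (4) for $(0,r)$, and test (4) for $(y,r)$ with the vector $-(s_1/H)\|u\|\,y/\|y\|$. By (12),

$$F(y,r)\ge K\|u\|-\tfrac r2\|u\|^2\ge F(0,r).$$

Outside that ball, (9) with $\lambda=0$ shows that a serious step increases $\|\hat y^k\|^2$ by at most $2t_{\max}\delta^k$. Steps have bounded length, so (8) gives $\|\hat y^k\|\le C$. Finally, (4) and (12) give $2\hat r^kF^k\le(K+\|\hat y^k\|)^2$.

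(iii) Let $\lambda=-\nabla v(b)$ and $a:=\|\hat y^{k_0}-\lambda\|$. By (4), $\beta\ge as-\hat r^{k_0}s^2/2$ for $0<s<\Delta$. Take $s=\frac12\sqrt{\beta\Delta}$. Since $\hat r^{k_0}\le C/\Delta$ by (i), we obtain $a\le C\sqrt{\beta/\Delta}$. Set

$$r^*:=\hat r^{k_0}+2\beta/\Delta^2+2a/\Delta.$$

If $\|h(x)\|<\Delta$, then $L(x,\lambda,r^*)\ge\mathtt{PV}$ as in (i). Otherwise,

$$L(x,\lambda,r^*)\ge\mathtt{PV}-\beta-a\|h(x)\|+\big(\beta/\Delta^2+a/\Delta\big)\|h(x)\|^2\ge\mathtt{PV}.$$

This pair gives the stated bound on $D$.

(iv) By (6) and (10), $S\le2r_{\rm end}/\tau^2\le C\tau^{p-4}(\tau/M)^{2-p}$. This suffices unless $p=1$ and $\Delta>\tau$. In that case, let $\beta:=\Delta(\tau/\Delta)^{4/3}$. By (i), at most $C\Delta^{-2}/\beta$ serious steps have $F^k>\beta$. By (iii) and (10), the remaining steps contribute at most $C\beta^{1/2}\Delta^{-3/2}\tau^{-2}$ to $S$. Both bounds equal $C\tau^{-3}(\tau/\Delta)^{5/3}$. □

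### 4.3 Rescaling near a hyperplane

Fix a regular point $z\in\operatorname{int}B$, a unit normal $\nu$ and $\xi>0$. We study $b=z+\varepsilon\xi\nu$ as $\varepsilon\downarrow0$. Let $y_0$ be as in (11) if $p=1$, and $y_0=0$ if $p=0$. Introduce the variables

$$U=u/\varepsilon,\qquad w=\xi+\langle\nu,U\rangle,\qquad Y=\varepsilon^{1-p}(y-y_0),\qquad\rho=\varepsilon^{2-p}r.$$

The hyperplane becomes $w=0$, and (4) reads $F(y,r)=-\varepsilon^p\min_Uq_\varepsilon(U)$, where

$$q_\varepsilon(U):=V_\varepsilon(U)+\langle Y,U\rangle+\frac\rho2\|U\|^2,\qquad V_\varepsilon(U):=\frac{v(b+\varepsilon U)-v(b)+\varepsilon\langle y_0,U\rangle}{\varepsilon^p}.$$

By (12), $V_\varepsilon(U)\ge-C(1+\|U\|)$. Write $J=J(z,\nu)$ and $c=c(z)$. Uniformly on bounded sets, $V_\varepsilon$ converges to the lower semicontinuous function

$$V=\begin{cases}0,&w>0,\\-J,&w=0,\\J(z,-\nu)-J,&w<0\end{cases}\quad(p=0),\qquad V=c_0(\xi-|w|)\quad(p=1).$$

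Let $q$ be $q_\varepsilon$ with $V$ in place of $V_\varepsilon$. For $\rho>0$, put

$$(w_-,w_+):=\big(0,\sqrt{2J/\rho}\,\big)\quad(p=0),\qquad(w_-,w_+):=(-c/\rho,\ c/\rho)\quad(p=1).$$

If $\xi<w_+$, let $\mu_\rho$ be the probability measure with mean zero on the two points $(w_\pm-\xi)\nu$. Otherwise, let $\mu_\rho$ be the unit mass at the origin.

**Lemma 4 (The limit subproblem)** *For every $Y$ and $\rho>0$, no minimizer of $q$ has $w_-<w<w_+$. A probability measure with mean zero that is carried by the minimizers of $q$ must equal $\mu_\rho$.*

*Proof* All minimizers have the same component orthogonal to $\nu$, which vanishes if such a measure exists. In the direction $\nu$, we minimize $V+\rho(w-w_0)^2/2$ for some $w_0$.

Let $p=1$. If $c_0\le0$, the minimizer is unique. If $c_0>0$, it is $w_0+\operatorname{sign}(w_0)\,c/\rho$ when $w_0\ne0$, and the minimizers are $w_\pm$ when $w_0=0$.

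Let $p=0$. A positive minimizer must equal $w_0$, and comparison with $w=0$ gives $w_0\ge w_+$. In that case no negative $w$ is a minimizer, and $w=0$ is one only if $w_0=w_+$.

This proves the first claim. Under a measure with mean zero, $w$ has mean $\xi>0$, so there is a positive minimizer. The set of minimizers is then $\{\xi\}$ or $\{w_-,w_+\}$. Together with the first claim, this identifies the measure. □

We next show that the bundle weights reproduce $\mu_\rho$ at most serious steps. Let $(Y^k,\rho^k)$ be the rescaled center, and let $\mu^k$ put mass $\alpha_i^k$ at $h(x^i)/\varepsilon$. Call a serious step *quiet* if $\delta^k\le\varepsilon^3$.

**Lemma 5 (Quiet steps)** *Let $I\subset(0,\infty)$ be a compact interval. The following holds as $\varepsilon\downarrow0$, for arbitrary tolerances $\tau\in(0,1]$.*

*(i) Each rescaled trial penalty exceeds $\rho^k$ by $O(\varepsilon)$. The serious steps with $\rho^k\in I$ that are not quiet increase $\rho^k$ by $O(\varepsilon^{1/2})$ in total.*

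*(ii) Along any sequence of quiet steps $k=k(\varepsilon)$ with $\rho^k\to\rho\in I$, the measures $\mu^k$ converge weakly to $\mu_\rho$, and their second moments converge too. If $\xi\ge w_+$, then also $F^k=o(\varepsilon^p)$.*

*Proof* The first claim follows from $r^{k+1}-\hat r^k\le t_{\max}H^2/2$. When $\rho^k\in I$, we have $F^k=O(\varepsilon^p)$. This follows from $F^k\le F^1$ if $p=0$, and from Lemma 3(ii) if $p=1$. At a serious step that is not quiet,

$$\hat r^{k+1}-\hat r^k\le(t_{\max}\delta^k)^{1/2}\le t_{\max}^{1/2}\varepsilon^{-3/2}\delta^k.$$

Summing with (8) and multiplying by $\varepsilon^{2-p}$ proves (i).

For (ii), note that $Y^k$ is bounded. If $p=1$, this is Lemma 3(ii). If $p=0$, test (4) with a vector of length $\varepsilon$ opposite to $\hat y^k$, to get $\|Y^k\|\le F^1+K+\rho^k/2$.

Pass to a subsequence with $Y^k\to Y$. The functions $q_\varepsilon$ at the centers then converge to $q$ uniformly on bounded sets, and they grow quadratically, uniformly in $\varepsilon$. In particular, $\min q_\varepsilon\to\min q$. By (6),

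$$\int(q_\varepsilon-\min q_\varepsilon)\,d\mu^k\le\frac{e^k}{\varepsilon^p}\to0,\qquad\Big\|\int U\,d\mu^k\Big\|=\frac{\|G_y^k\|}\varepsilon\le\Big(\frac\varepsilon{t_{\min}}\Big)^{1/2}\to0.$$

Let $N$ be an open neighborhood of the minimizers of $q$. By lower semicontinuity and quadratic growth, there is $c_N>0$ such that $q_\varepsilon-\min q_\varepsilon\ge c_N(1+\|U\|^2)$ outside $N$, for small $\varepsilon$. Thus

$$\int_{\mathbb R^m\setminus N}(1+\|U\|^2)\,d\mu^k\to0.$$

The measures are therefore tight, and their first two moments pass to weak limits. Every weak limit has mean zero and is carried by the minimizers of $q$. By Lemma 4 it equals $\mu_\rho$, whatever the subsequence. If $\xi\ge w_+$, the origin minimizes $q$, so $F^k/\varepsilon^p\to-q(0)=0$. □

Define

$$\rho^*:=\begin{cases}c/(\xi+1),&p=1,\\2J/(\xi+1)^2,&p=0,\ \xi>1,\\0,&p=0,\ \xi<1.\end{cases}$$

The case $p=0$, $\xi=1$ is excluded. Two properties follow from the definitions.

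- If $\rho>\rho^*$, then $\mu_\rho$ gives positive mass to the open unit ball.
- If $0<\rho<\rho^*$, then $w_-<\xi-1$ and $\xi+1<w_+$. Moreover,
$$\Gamma(\rho):=\tfrac12\int\|U\|^2d\mu_\rho=\tfrac12(\xi-w_-)(w_+-\xi)>\tfrac12.$$

**Proposition 1 (Local asymptotics)** *The following limits hold as $\tau\downarrow0$.*

*(i) For $b=z+\tau\xi\nu$,*

$$\tau^{2-p}r_{\min}\to\rho^*,\qquad\tau^{2-p}r_{\rm end}\to\rho^*,\qquad\tau^{4-p}S\to\int_0^{\rho^*}\frac{d\rho}{\Gamma(\rho)}.$$

*(ii) If $p=1$, $\theta\in(0,1)$ and $b=z+\tau^\theta\nu$, then $\tau^\theta r_{\min}\to c$ and $\tau^\theta r_{\rm end}\to c$.*

*Proof* (i) Take $\varepsilon=\tau$. Suppose that $\tau^{2-p}r_{\min}<\rho<\rho^*$ along a sequence. Then some $U_\tau$ with $\|U_\tau\|\le1$ minimizes $q_\tau$, for some $Y$ and some rescaled penalty $\rho'\le\rho$. Adding $(\rho-\rho')\|U-U_\tau\|^2/2$ and changing $Y$, we may assume $\rho'=\rho$. Comparing $U_\tau$ with $U_\tau-Y/\|Y\|$ shows that $Y$ stays bounded. In the limit we obtain a minimizer of $q$ with $|w-\xi|\le1$, contrary to Lemma 4. Hence $\liminf\tau^{2-p}r_{\min}\ge\rho^*$.

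Suppose next that $\tau^{2-p}r_{\rm end}\ge\rho^*+3\eta$ along a sequence, with $\eta>0$. Since $\rho^1\to0$, Lemma 5(i) provides quiet steps with $\rho^k\in[\rho^*+\eta,\rho^*+2\eta]$. By Lemma 5(ii), some of their measures $\mu^k$ give positive mass to the open unit ball. This is impossible, because bundle points have $\|h(x^i)\|>\tau$. As $r_{\min}\le r_{\rm end}$, the first two limits follow.

For the third, (6) and (10) give

$$\tau^{4-p}S=\sum_{k\in\mathcal S}\frac{\rho^{k+1}-\rho^k}{\Gamma^k},\qquad\Gamma^k:=\frac{G_r^k}{\tau^2}=\frac12\int\|U\|^2d\mu^k>\frac12.$$

If $\rho^*=0$, the sum tends to zero. Otherwise, fix a small $\eta>0$. By Lemma 5(ii) and compactness, $\Gamma^k-\Gamma(\rho^k)\to0$ uniformly over the quiet steps with $\rho^k\in[\eta,\rho^*-\eta]$. All other serious steps have total length at most $2\eta+o(1)$. The sum therefore differs from a Riemann sum for $\int_\eta^{\rho^*-\eta}d\rho/\Gamma$, with mesh $O(\tau)$, by at most $4\eta+o(1)$. Let $\eta\downarrow0$.

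(ii) Put $\Delta=\tau^\theta$, which equals $\operatorname{dist}(b,W)$ for small $\tau$. For fixed $\xi$, eventually $\tau\le\Delta/\xi$, so $r_{\min}(b,\tau)\ge r_{\min}(b,\Delta/\xi)$. Item (i), with tolerance $\Delta/\xi$, gives $\liminf\Delta r_{\min}(b,\tau)\ge c\xi/(\xi+1)$. Let $\xi\to\infty$.

For the upper bound, rescale with $\varepsilon=\Delta$ and $\xi=1$. If $\Delta r_{\rm end}\ge c+3\eta$ along a sequence, there are quiet steps with $\rho^k\in[c+\eta,c+2\eta]$. On this interval $w_+<1$, so Lemma 5(ii) gives $F^k=o(\Delta)$. By Lemmas 3(iii) and 2, the penalty grows by only $o(1/\Delta)$ afterwards. This is a contradiction. □

### 4.4 Expected penalty and number of serious steps

For expectations to be defined, we assume that the choices made in a run depend measurably on $b$. The function $r_{\min}$ is semialgebraic, hence measurable.

**Theorem 4 (Average-case laws)** *Assume (3) and Assumption 1, with fixed starting pair and parameters. Let $\mathbb E$ denote expectation over $b$ with a continuous density $f$, compactly supported in $\operatorname{int}\operatorname{dom}v$. The following holds as $\tau\downarrow0$.*

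*(i) For every $b\in\operatorname{dom}v\setminus W$, $S(b,\tau)=O(\ln(1/\tau))$, with a constant depending on $b$.*

*(ii) We have*

$$\tau\,\mathbb E\,r_{\min}\to\mathcal J,\qquad\tau\,\mathbb E\,r_{\rm end}\to\mathcal J,\qquad\tau^3\,\mathbb E\,S\to\frac{16\ln2-10}3\,\mathcal J.$$

*(iii) If $v$ is continuous near $\operatorname{supp}f$, then*

$$\frac{\mathbb E\,r_{\min}}{\ln(1/\tau)}\to\mathcal K,\qquad\frac{\mathbb E\,r_{\rm end}}{\ln(1/\tau)}\to\mathcal K,\qquad\tau^2\,\mathbb E\,S\to(2\ln2-1)\,\mathcal K.$$

*Proof* (i) This is an error-bound argument of the kind used in [Rob99]. Apply Lemma 3 with $B=\{b\}$ and $p=1$. A bounded number of serious steps have $F^k>\Delta$. At any later serious step $k_0$, Lemma 3(iii) with $\beta=F^{k_0}$ gives

$$\sum_{k\in\mathcal S,\,k\ge k_0}F^k\le C_bF^{k_0}.$$

These tail sums therefore decrease geometrically. On the other hand, (10) gives $F^k\ge\gamma\delta^k\ge\gamma t_{\min}\tau^4/4$ at every serious step. The claim follows.

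For the other items, let $B\subset\operatorname{int}\operatorname{dom}v$ be a small compact neighborhood of $\operatorname{supp}f$. Take $p=0$ in (ii) and $p=1$ in (iii). Almost every $b$ has a unique nearest hyperplane $P$ in the arrangement. Thus, for measurable $g\ge0$,

$$\mathbb E\,g=\sum_P\sum_\nu\int_P\int_0^\infty(gf)(z+s\nu)\,\chi_P(z+s\nu)\,ds\,dz.\tag{13}$$

Here $\nu$ ranges over the two unit normals of $P$, and $\chi_P$ indicates that $P$ is nearest. Only a bounded set of pairs $(z,s)$ contributes. If $z$ is regular, then $\chi_P(z+s\nu)=1$ for small $s$.

Substitute $s=\tau\xi$ and take $g=\tau^{4-p}S$. By Lemma 3(iv), the integrand is at most $C\min\{1,\xi^{-5/3}\}$. Dominated convergence and Proposition 1(i) give

$$\tau^{3-p}\,\mathbb E\,S\to\sum_P\sum_\nu\int_P\Big(\int_0^\infty\!\!\int_0^{\rho^*}\frac{d\rho}{\Gamma(\rho)}\,d\xi\Big)f(z)\,dz.$$

We compute the inner double integral with the variable $a=w_+$. For $p=0$, we have $\rho=2J/a^2$, and the integral is

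$$8J\int_2^\infty\frac1{a^3}\int_1^{a-1}\frac{d\xi}{\xi(a-\xi)}\,da=16J\int_2^\infty\frac{\ln(a-1)}{a^4}\,da=\frac{16J}3\Big(\ln2-\frac58\Big).$$

For $p=1$, we have $\rho=c/a$, and it is

$$2c\int_1^\infty\frac1{a^2}\int_0^{a-1}\frac{d\xi}{a^2-\xi^2}\,da=c\int_1^\infty\frac{\ln(2a-1)}{a^3}\,da=c\,(2\ln2-1).$$

Summing over both normals gives the two limits for $S$.

Now let $r$ stand for either $r_{\min}$ or $r_{\rm end}$. If $p=0$, use the same substitution with $g=\tau^2r$. Lemma 3(i) bounds the integrand by $C\min\{1,\xi^{-2}\}$, and

$$\int_0^\infty\rho^*\,d\xi=\int_1^\infty\frac{2J}{(\xi+1)^2}\,d\xi=J.$$

This completes (ii).

If $p=1$, Lemma 3(i) shows that the ranges $s<\tau$ and $s>1$ contribute $O(1)$ to (13) with $g=r$. In the remaining range, substitute $s=\tau^\theta$, so that $|ds|=s\ln(1/\tau)\,d\theta$. The product $sr$ is bounded by Lemma 3(i), and tends to $c(z)$ by Proposition 1(ii). Dominated convergence over $\theta\in(0,1)$ completes (iii). □

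## 5 A unit-commitment example

All three regimes occur in one-period problems of the kind considered in [COS22, Section 5]. Take two units of capacity $2$, and allow up to $2$ units of load shedding at unit cost $10$. When switched on, the first unit costs $3+x_1$ and the second costs $1+3x_2$, where $x_i\ge0$ is the output. We relax the demand balance. For a demand $b\in(\frac12,\frac32)$,

$$v(b)=\min\{3+b,\ 1+3b\}.$$

**Fixed demand.** At $b=1$, either unit alone is optimal. The multiplier sets are $\{-1\}$ and $\{-3\}$, so $R=1$. By Theorem 3, the commitment never settles and $S\sim2/(3\tau^3)$. The price $-\hat y^k$ converges to $2$, which is the marginal cost of neither unit.

Duplicating the outputs, as in [COS22], does not remove the obstruction. If the relaxed constraints are the differences between the copies and the outputs, the multiplier sets are $\{1\}\times[1,\infty)$ and $[3,\infty)\times\{3\}$. Again $R=1$, and now $\hat y^k\to(2,3)$.

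**Random demand.** Relax the demand balance, and let $f$ be supported in $(\frac12,\frac32)$ with $f(1)>0$. Then $\mathcal K=2f(1)$, and

$$\mathbb E\,S\sim2(2\ln2-1)f(1)\,\tau^{-2},$$

although $S=O(\ln(1/\tau))$ almost surely.

**Minimum output.** Suppose the first unit must produce at least $\frac54$ when on. Then $v$ drops by $\frac12$ at $b=\frac54$. If $f(\frac54)>0$, then

$$\mathbb E\,r_{\min}\sim\frac{f(5/4)}{2\tau},\qquad\mathbb E\,S\sim\frac{8\ln2-5}3\,f(\tfrac54)\,\tau^{-3}.$$

## 6 Conclusions

For programs (3), with exact subproblems and bounded stepsizes, the cluster-point result of [COS22] cannot be strengthened to convergence of the primal sequence on any instance without dual solutions. Its dual counterpart can be strengthened, since on those instances the multipliers always converge.

In each of the three regimes studied, the final penalty of the bundle method is asymptotically the smallest that any multiplier update allows. Treating $r$ as a dual variable is thus optimal in this respect. Reaching that penalty costs of the order of $\tau^{-2}$ or $\tau^{-3}$ serious steps. The leading term of $S$ does not depend on the descent parameter, the $y$-stepsizes or the number of additional cuts kept. A better order requires leaving our assumptions, for instance through unbounded stepsizes, another augmenting function, or a separate step that restores feasibility.
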